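# The Price of High-Dimensional Mean-Shifted Surrogates in Domain Adaptation to Mixture Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk model can be transferred to an unlabeled target population that is a mixture of $L$ source populations, provided the mixing weights can be learned from covariates. The DORM framework of Zhan et al. (2024) learns them from high-dimensional surrogates, and its theory requires consistent density ratio estimates. We determine how far this requirement can be relaxed when mixing is exact and the $p$ surrogates differ across sources by separated, bounded mean shifts with a common sub-Gaussian noise. Suppose that each source provides $N$ records, $n$ of them labeled, and the target provides $N_0\le N$ unlabeled records. For fixed $L$, a bounded outcome and a fixed number of bounded predictors, the minimax squared error for the target regression coefficient has order
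$$\frac1n+\min\Big\{1,\ \frac{(1+p/N)^{L-1}}{N_0}\Big\}.$$
Thus the parametric rate survives up to $p\asymp N$. Beyond that point, each additional source costs a factor $p/N$ in the worst case. The lower bound also holds under the overlap and eigenvalue assumptions of DORM. For the target mean with standard Gaussian noise, $N_0=o(N)$ and negligible label error, we find the exact local asymptotic minimax constant. When $p/N\to\infty$, the local exponent is the least degree of a polynomial that interpolates the source outcome means at the source surrogate means.

## 1 Introduction

Biobanks contain large samples from a few well-studied populations and much smaller samples from many others. In a small group, validated outcomes may be missing altogether, while thousands of diagnostic codes and laboratory values are recorded for every participant. If the group is a mixture of the larger populations, these surrogates reveal its composition, and the composition determines its risk model. It is therefore important to know how many surrogates a given amount of source data can support.

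Zhan et al. (2024) developed DORM for this setting. It estimates density ratios between the sources, fits the mixing weights by maximum likelihood, computes the target coefficient $\bar\beta_{\rm mix}$, and then applies an adversarial adjustment. Their Lemmas 1 and 2 bound the error due to the weights by a multiple of $N_0^{-1/2}+\Delta^r$. Here $\Delta^r$ is the density ratio error, which their Assumption 4 requires to vanish. For dense Gaussian mean shifts in dimension $p$, the plug-in log density ratio has error of order $\sqrt{p/N}$. With an error of this size, the bound reaches $N_0^{-1/2}$ only for $p\lesssim N/N_0$, and it is uninformative for $p\gtrsim N$.

Estimation of mixing weights is also studied as quantification under label shift. The main approaches are maximum likelihood (Saerens et al., 2002; Garg et al., 2020) and moment matching (Lipton et al., 2018). For two classes, Vaz et al. (2019) obtained the minimax squared error $1/N+1/N_0$ when a separating feature is given. Dussap et al. (2023) treated several classes and a general feature map, with bounds that depend on an eigenvalue of the Gram matrix of the embedded sources. Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025) similarly take the accuracy of a learner as an input. These results do not determine the best possible risk when the features must themselves be learned in high dimension.

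The closest work is on likelihood-free hypothesis testing. Gerber and Polyanskiy (2024) showed that a sample can be assigned to one of two sources even when neither source can be learned, with a trade-off governed by the product $NN_0$. Gerber et al. (2023) extended this to mixtures of two sources. Our term $p/(NN_0)$ for $L=2$ is an estimation counterpart of their trade-off. The loss of separation caused by estimating a discriminant direction is also classical; see Fan and Fan (2008). Higher moments govern the estimation of closely spaced mixture components (Heinrich and Kahn, 2018; Wu and Yang, 2020), and we borrow moment matching and Hermite polynomials from that literature. In our problem, however, the components are well separated and each has its own sample.

### 1.1 Our results and contributions

We work under exact joint mixing, with surrogates that differ across sources by a shift of the mean. The number of sources and the number of predictors are fixed. We assume $N_0\le N$, which is the regime emphasized by Zhan et al.

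First, Theorem 1 gives the minimax rate stated in the abstract, for every $p$ and without logarithmic factors. Uniformly consistent estimation is possible exactly when $n\to\infty$ and $(1+p/N)^{L-1}=o(N_0)$. The range $p\ll N$ can therefore be enlarged by the factor $N_0^{1/(L-1)}$, and no further. The lower bound holds within Assumptions 1–3 of Zhan et al., and its dimension-dependent term extends to the DORM coefficient at every radius $s_{\max}<1$.

Second, Theorem 2 gives the exact local risk for the target mean. It assumes standard Gaussian noise, $N_0=o(N)$ and negligible label error. If $p/N$ converges, the risk is the classical efficiency bound for an explicitly contracted configuration of source means. If $p/N\to\infty$ and the risk still vanishes, it is an explicit constant times $(p/N)^d/N_0$, where $d$ is an interpolation degree. One family of estimators, computed by a quadratic program, approaches these constants without being given the configuration.

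Finally, both lower bounds follow from an information inequality (Lemma 2). The difficulty is that the target sample is informative about the unknown directions of the shifts as well as about the weights. Revealing the directions gives only the bound $1/N_0$, while integrating them out makes the target observations dependent. We bound the information in this dependence while preserving the cancellation of low-order moments. To our knowledge, the exponent $L-1$ for $L\ge3$ and the exact constants are new.

## 2 The Model: Definition and Identification

### 2.1 Joint mixing with mean-shifted surrogates

Fix $L\ge2$, $q\ge1$ and $D\ge L$. The covariates are $X=(A,W)$, where the predictor $A\in[-1,1]^q$ has first entry $1$ and the surrogate $W$ lies in $\mathbb R^p$. The outcome is $Y\in[-1,1]$.

Source $l\in[L]$ has law $\mathbb P^{(l)}$. It supplies $N$ independent copies of $X$, of which $n$ come with $Y$. The target has law $\mathbb P^{(0)}$ and supplies $N_0$ independent copies of $X$. All samples are independent, and
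$$1\le n\le N,\qquad 2\le N_0\le N.$$
We write $\mathbb E_l$ for expectation under $\mathbb P^{(l)}$ and $|\cdot|$ for the Euclidean norm.

**Condition A (joint mixing).** There is a probability vector $\rho$ with $\mathbb P^{(0)}=\sum_l\rho_l\mathbb P^{(l)}$. Moreover, $\mathbb E_lAA^\top\succeq I/D$ for every $l$.

**Condition B (mean shifts).** There are vectors $\mu_1,\dots,\mu_L$ with $1\le|\mu_l-\mu_k|\le D$ for $l\ne k$, and a random vector $\varepsilon$ with $\mathbb E e^{a^\top\varepsilon}\le e^{D^2|a|^2/2}$ for all $a\in\mathbb R^p$. With $Q_l$ denoting the law of $\mu_l+\varepsilon$,
$$\mathbb P^{(l)}_W=(1-\kappa)Q_l+\frac{\kappa}{L}\sum_{k=1}^LQ_k .$$

For $\kappa\in[0,1/2]$, let $\mathcal P_\kappa$ be the class defined by these conditions. The weights, the means and the law of $\varepsilon$ are unknown. The law of $(A,Y)$ given $W$ is otherwise unrestricted and may differ across sources. The basic case is $\kappa=0$. We allow $\kappa>0$ because it bounds all density ratios of $W$ by $L/\kappa$, so that the lower bound can be stated under strict overlap.

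The parameter of interest is
$$\bar\beta_{\rm mix}=\Sigma_0^{-1}\mathbb E_0[AY],\qquad \Sigma_0=\mathbb E_0AA^\top .$$
Let $\bar\beta_l=\Sigma_0^{-1}\mathbb E_0\{A\,\mathbb E_l(Y\mid X)\}$. By Theorem 1 of Zhan et al., the DORM coefficient $\bar\beta(s_{\max})$ minimizes $\beta^\top\Sigma_0\beta$ over the convex combinations of $\bar\beta_1,\dots,\bar\beta_L,\bar\beta_{\rm mix}$ that give weight at least $1-s_{\max}$ to $\bar\beta_{\rm mix}$.

### 2.2 Identification by polynomial moments

Fix a coordinate $j$ of $A$, and put
$$b_l=\mathbb E_l[A_jY],\qquad \theta=\mathbb E_0[A_jY]=\rho^\top b .$$
Any function of $W$ with mean $b_l$ in each source $l$ has mean $\theta$ in the target. Such a function can be built from any projection that keeps the source means distinct.

For a polynomial $g$ in a projected surrogate $\xi$, write
$$\|g\|_x^2=\sum_{i\ge1}\|\nabla^ig(x)\|_F^2,\qquad \|g\|=\|g\|_{\mathbb E_0\xi}.$$

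**Proposition 1.** *Assume Conditions A and B. Let $O$ have at most $L-1$ orthonormal columns, with $|O^\top(\mu_l-\mu_k)|\ge s$ for all $l\ne k$ and some $s\in(0,1]$. Put $\xi=O^\top W$. For every $b\in\mathbb R^L$ there is a polynomial $g$ of degree at most $L-1$ such that*
$$\mathbb E_lg(\xi)=b_l\quad(l\in[L]),\qquad \mathbb E_0g(\xi)^2+\|g\|^2\le C|b|^2s^{-2(L-1)},$$
*where $C$ depends only on $L$ and $D$.*

A projection estimated from the sources retains a separation of order
$$t=(1+p/N)^{-1/2}.$$
Taking $s\asymp t$ explains the rate. The lower bound will show that no other use of the data is better.

## 3 Estimation procedure

The estimator, which we call projected polynomial balancing (PPB), has a degree $m$ and a parameter $\tau\in(0,1/2]$. It is a moment-matching method in the sense of Lipton et al. (2018). Choosing the moment by minimizing an estimated risk follows Vaz et al. (2019).

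1. **Split.** Reserve $\lceil\tau N\rceil$ records from each source and $\lceil\tau N_0\rceil$ target records for calibration. The other source records form the training folds, and the other target records form the evaluation fold.

2. **Project.** Let $\widehat O$ be an orthonormal basis of the span of the differences between the training means of $W$. Put $\xi=\widehat O^\top W$.

3. **Balance.** Let $\widehat b_l$ be the average of $A_jY$ over the labeled records of source $l$. Let $\widehat{\mathbb E}_l$ denote the calibration average in source $l$. Let $\bar\xi$ and $\widehat{\rm Var}_0$ be the mean of $\xi$ and the empirical variance on the target calibration fold. Among polynomials of degree at most $m$, let $\widehat g$ minimize
$$J(g)=\frac{\widehat{\rm Var}_0(g)+\tau\|g\|_{\bar\xi}^2}{N_0}+\frac1\tau\sum_{l=1}^L\big(\widehat{\mathbb E}_lg-\widehat b_l\big)^2 .$$

4. **Evaluate.** Let $\widehat\theta_j$ be the average of $\widehat g(\xi)$ over the evaluation fold, clipped to $[-1,1]$.

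The output is $\widehat\beta=\widehat\Sigma_0^{-1}(\widehat\theta_1,\dots,\widehat\theta_q)^\top$. Here $\widehat\Sigma_0$ is the target average of $AA^\top$, with eigenvalues below $1/D$ raised to $1/D$. Step 3 is a strictly convex quadratic problem whose dimension is bounded in terms of $L$ and $m$.

## 4 Theoretical Justification

All proofs are in the Appendix. We first compare PPB with the best balancing polynomial for the estimated projection.

**Lemma 1.** *Assume Conditions A and B, except possibly the lower bound on $|\mu_l-\mu_k|$. Let $\mathcal E$ be an event determined by the training folds. Suppose that on $\mathcal E$ there is a polynomial $g^*$ of degree at most $m$, determined by those folds, with*
$$\mathbb E_lg^*=b_l\ \ (l\in[L]),\qquad {\rm Var}_0(g^*)\le V,\qquad \|g^*\|^2\le V'.$$
*Put $\omega=N_0^{-1/2}+N_0/N$. Then*
$$\mathbb E(\widehat\theta_j-\theta)^2\le\frac{V+(C_m\tau+C_{m,\tau}\omega)V'}{N_0}+C_{m,\tau}\Big(\frac1n+\frac1{N_0^2}\Big)+4\mathbb P(\mathcal E^c).$$
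*The constants depend only on their subscripts and on $L,D$.*

For the lower bounds we need some notation. A *configuration* is a list of distinct points $z_1,\dots,z_L\in\mathbb R^r$ such that $\sum_lz_l=0$ and $B=\sum_lz_lz_l^\top$ is invertible. Define
$$T_\gamma=B(B+\gamma I)^{-1},\qquad \Omega(T,\rho)_{lk}=\int\frac{\phi_l\phi_k}{\sum_i\rho_i\phi_i},$$
where $\phi_l$ is the density of $N(T^{1/2}z_l,I_r)$. This is the matrix $\bar\Omega$ of Zhan et al., computed for Gaussian sources whose means have been contracted by $T^{1/2}$. We say that $v\in\mathbb R^L$ has *order* $d\ge1$ if $\sum_lv_lf(z_l)=0$ for every polynomial $f$ of degree less than $d$.

**Lemma 2.** *Fix a configuration and a vector $v$ of order $d$. Let $U\in\mathbb R^{p\times r}$ have independent $N(0,1/p)$ entries. Given $U$, observe $N$ draws from each $N(Uz_l,I_p)$ and $N_0$ draws from their mixture with weights $\rho+uv$, where $\rho$ has positive entries. Let $\mathcal I(\rho)$ be the Fisher information about $u$ at $u=0$, with $U$ integrated out.*

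*There is a constant $C$, depending only on the configuration, $v$ and $d$, such that whenever $p\wedge N\ge C$ and $t^{-2}\le N_0\le N$,*
$$\mathcal I(\rho)\le N_0\,v^\top\Omega(T_{p/N},\rho)v+CN_0t^{2d}\Big(\frac{N_0}{N}+\frac1{\sqrt{p\wedge N}}\Big).\tag{1}$$
*Moreover, $v^\top\Omega(T_{p/N},\rho)v\le Ct^{2d}$.*

The remainder in (1) carries the same factor $t^{2d}$ as the main term. This keeps the inequality sharp when $p\gg N$ and leads to our first main result.

**Theorem 1.** *For all $p\ge1$, $1\le n\le N$, $2\le N_0\le N$ and $\kappa\in[0,1/2]$,*
$$\inf_{\widehat\beta}\sup_{\mathcal P_\kappa}\mathbb E|\widehat\beta-\bar\beta_{\rm mix}|^2\asymp\frac1n+\psi,\qquad \psi=\min\Big\{1,\frac{(1+p/N)^{L-1}}{N_0}\Big\},$$
*with constants depending only on $L,q,D$. PPB with $m=L-1$ and $\tau=1/2$ attains this rate. In addition:*

*(a) The minimax squared error for $\rho$ has order $\psi$.*

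*(b) For every $s_{\max}\in[0,1]$, the minimax squared error for $\bar\beta(s_{\max})$ is at least $c(1-s_{\max})^2\psi$.*

*(c) All these lower bounds hold on a submodel with $\varepsilon\sim N(0,I_p)$. For $\kappa>0$, this submodel satisfies Assumptions 1–3 of Zhan et al. with constants depending only on $L,q,D,\kappa$.*

By (c), the obstruction comes from neither weak overlap nor a nearly singular $\bar\Omega$. The hardest sources have means on a line of unknown direction. Some changes of the weights then leave the first $L-2$ moments along that line unchanged. They can be detected only through the next moment, and each degree costs a factor $p/N$ in variance.

**Remark 1.** The likelihood step of DORM can fail where Theorem 1 gives a parametric rate. Take $q=1$ and two standard Gaussian sources with means at distance $1$. Let $Y\equiv0$ in the first and $Y\equiv1$ in the second, and let the target equal the first. Suppose that $p/N\to\gamma\in(0,\infty)$ and $N_0\to\infty$. Estimate the log density ratio by plugging in the sample means:
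$$\ell(w)=(\bar W_2-\bar W_1)^\top\{w-(\bar W_1+\bar W_2)/2\}.$$
Given the sources, the target law of $\ell(W)$ converges in probability to $N(-1/2,1+2\gamma)$. The limiting score at weight $\rho_2$ is $\mathbb E[(e^\ell-1)/\{1+\rho_2(e^\ell-1)\}]$, which increases to $e^\gamma-1>0$ as $\rho_2\downarrow0$. By concavity, the fitted weight stays away from zero, and a vanishing ridge term does not change this. The fitted target mean therefore also stays away from its true value $0$. This is a failure of calibration, whose role in likelihood fitting was analyzed by Garg et al. (2020).

We next study a fixed configuration. Take $q=1$, so that $\bar\beta_{\rm mix}=\theta=\mathbb E_0Y$. Fix a nonconstant $b\in[-1,1]^L$ and a probability vector $\rho^\circ$ with positive entries. Let $R(\delta)$ be the minimax squared error for $\theta$ over all joint-mixing laws such that
$$\mathbb P_W^{(l)}=N(\mu+Uz_l,I_p),\quad \mathbb E_lY=b_l,\quad \|U^\top U-I\|_{\rm op}\le\delta,\quad|\rho-\rho^\circ|\le\delta,$$
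with $\mu\in\mathbb R^p$ and $U\in\mathbb R^{p\times r}$ otherwise arbitrary.

The *interpolation degree* $d$ is the least degree of a polynomial $f$ with $f(z_l)=b_l$ for all $l$. It lies between $1$ and $L-1$. Write the leading part of such a polynomial as $\langle F,(B^{1/2}z)^{\otimes d}\rangle$, with $F$ a symmetric tensor. Let $F_*$ be the tensor of least Frobenius norm that occurs in this way.

**Theorem 2.** *Let $p,N_0\to\infty$, $N_0/N\to0$ and $p/N\to\gamma\in[0,\infty]$. Define*
$$\sigma^2=\begin{cases}\dfrac{b^\top\Omega(T_\gamma,\rho^\circ)^{-1}b-(b^\top\rho^\circ)^2}{N_0},&\gamma<\infty,\\[3mm] \dfrac{d!\,\|F_*\|_F^2}{N_0}\Big(\dfrac pN\Big)^d,&\gamma=\infty.\end{cases}$$
*If $\sigma^2\to0$ and $n\sigma^2\to\infty$, then*
$$\lim_{\delta\downarrow0}\liminf\frac{R(\delta)}{\sigma^2}=\lim_{\delta\downarrow0}\limsup\frac{R(\delta)}{\sigma^2}=1 .$$
*PPB comes arbitrarily close to this constant when $m$ is chosen sufficiently large and then $\tau$ sufficiently small.*

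For $\gamma=0$, this is the efficiency bound with known sources. For finite positive $\gamma$, the entire cost of learning the sources is the contraction $z_l\mapsto T_\gamma^{1/2}z_l$.

**Remark 2.** Affinely independent means give $d=1$. Collinear means with a nonzero divided difference of order $L-1$ give, for $\gamma=\infty$,
$$\sigma^2=\frac{(L-1)!}{N_0}\Big(\sum_l\frac{b_l}{\prod_{k\ne l}(z_l-z_k)}\Big)^2\Big(\frac{p}{N\sum_lz_l^2}\Big)^{L-1}.$$
Affine dependence also arises by design. The biobank analysis of Zhan et al. forms six sources by crossing ancestry with sex. Suppose that two such factors shift the surrogate mean additively, with linearly independent contrasts. Additive outcome means then give $d=1$, while any interaction in the outcome means gives $d=2$.

## 5 Discussion

In the mean-shift model, consistent density ratios are unnecessary for transfer to a mixture population. A projection that retains a vanishing fraction of the signal can suffice, and the geometry of the source means determines the cost of using it.

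Several questions remain. The proof of Lemma 2 uses $N_0\le N$, and a much larger target sample could help to learn the shift directions itself. We do not track the dependence of the constants on $L$, or treat sparse shifts, contaminated mixtures or high-dimensional $A$. For $s_{\max}>0$ we prove only a lower bound, since that coefficient also involves the source regressions under the target covariate law.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. In A.3 and A.5 they may depend on the fixed configuration and vectors. Matrix norms without a subscript are operator norms, and $G$ denotes a standard Gaussian vector in $\mathbb R^r$.

### A.1 Proof of Proposition 1

Translate so that $\mathbb E_0\xi=0$. The projected means $x_l=O^\top\mu_l$ then satisfy $|x_l|\le D$. Let $\bar b$ be the average of the $b_l$, put $b_l'=(b_l-\kappa\bar b)/(1-\kappa)$, and define
$$f(x)=\sum_lb_l'\prod_{k\ne l}\frac{(x-x_k)^\top(x_l-x_k)}{|x_l-x_k|^2}.$$
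Then $f(x_l)=b_l'$, and the coefficients of $f$ are bounded by $C|b|s^{-(L-1)}$.

On polynomials of degree at most $L-1$, consider the operator $\mathcal Tg(x)=\mathbb Eg(x+O^\top\varepsilon)$. Its matrix in the monomial basis is bounded, by Condition B, and $\mathcal T-I$ lowers the degree. Hence $\mathcal T^{-1}=\sum_{i=0}^{L-1}(I-\mathcal T)^i$ is bounded. The polynomial $g=\mathcal T^{-1}f$ satisfies
$$\mathbb E_lg=(1-\kappa)b_l'+\kappa\bar b=b_l.$$
The bound on its coefficients and the bounded moments of $\xi$ give the remaining claim. ∎

### A.2 Proof of Lemma 1

Condition on the training folds, and expand polynomials in monomials of $\xi-\mathbb E_0\xi$. These monomials have bounded moments of each fixed order in every population. The vector of nonconstant coefficients of $g$ has norm comparable to $\|g\|$.

Second and fourth moment bounds for sample averages therefore give random variables $\Delta_0,\Delta_1$ such that, simultaneously for all $g$ of degree at most $m$,
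$$|\widehat{\rm Var}_0(g)-{\rm Var}_0(g)|\le\Delta_0\|g\|^2,\qquad\sum_l(\widehat{\mathbb E}_lg-\mathbb E_lg)^2\le\Delta_1\|g\|^2,$$
with $\mathbb E\Delta_0^2\le C_{m,\tau}/N_0$ and $\mathbb E\Delta_1^2\le C_{m,\tau}/N^2$. Put $\Delta=\Delta_0+N_0\Delta_1$ and $\Delta_b=|\widehat b-b|^2$. Unconditionally,
$$\mathbb E\Delta^2\le C_{m,\tau}\omega^2,\qquad \mathbb E\Delta_b^2\le C/n^2.$$

The event $\mathcal F=\{|\bar\xi-\mathbb E_0\xi|\le1\}$ fails with probability at most $C_{m,\tau}/N_0^2$. On $\mathcal F$, Taylor's formula shows that $\|g\|_{\bar\xi}$ and $\|g\|$ agree up to a factor $C_m$.

The size $N_0'$ of the evaluation fold satisfies $N_0/N_0'\le1+2\tau+C/N_0$. Condition on everything except this fold. Since $\mathbb E_0\widehat g-\theta=\sum_l\rho_l(\mathbb E_l\widehat g-b_l)$, the conditional mean squared error on $\mathcal F$ is at most
$$\frac{{\rm Var}_0(\widehat g)}{N_0'}+3\Delta_1\|\widehat g\|^2+3\sum_l(\widehat{\mathbb E}_l\widehat g-\widehat b_l)^2+3\Delta_b .$$
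Comparing term by term with $J$, and using $3\tau\le1+2\tau$, this is at most
$$(1+2\tau+C/N_0+C_{m,\tau}\Delta)J(\widehat g)+3\Delta_b .$$
On $\mathcal E\cap\mathcal F$,
$$J(\widehat g)\le J(g^*)\le\frac{{\rm Var}_0(g^*)+(C_m\tau+C_{m,\tau}\Delta)V'}{N_0}+\frac{2\Delta_b}{\tau}.$$
Also ${\rm Var}_0(g^*)\le\min(V,C_mV')$. Multiply out and take expectations, using Cauchy–Schwarz and $\omega\le2$. Outside $\mathcal E\cap\mathcal F$ the squared error is at most $4$. This proves the lemma. ∎

### A.3 Proof of Lemma 2

Write $T=T_{p/N}$, $P=p+N$ and $\Lambda=pI+NB$. Then
$$t^2=N/P,\qquad \|T\|\le Ct^2,\qquad \|\Lambda^{-1}\|\le C/P.$$
Let $\mathbb B=\{z\in\mathbb C^r:|z|\le t^{-1}\max_l|z_l|\}$. If $h$ is holomorphic near $\mathbb B$, the function $\zeta\mapsto\sum_lv_lh(\zeta z_l)$ has a zero of order at least $d$ at the origin. The Schwarz lemma on the disc $|\zeta|\le1/t$ gives
$$\Big|\sum_lv_lh(z_l)\Big|\le\|v\|_1\,t^d\sup_{\mathbb B}|h| .\tag{2}$$

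**Step 1: splitting the target coordinates.** Given the source data, $U=\widehat U+E$, where $\widehat U$ is the posterior mean and $E$ has independent $N(0,\Lambda^{-1})$ rows. Marginally, the rows of $\widehat U$ are independent centered Gaussians with covariance $p^{-1}I-\Lambda^{-1}=T/p$.

Rotate $\mathbb R^p$, as a function of the source data, so that $\widehat U$ is supported on its first $r$ rows. The law of $E$ is unchanged. Let $U_1$ consist of the first $r$ rows of the rotated $U$, and reveal it to the statistician. This can only increase the Fisher information. The joint law of $U_1$ and the source data does not depend on $u$.

Put $\lambda=\max\{1,\|U_1T^{-1/2}\|\}$. The matrix $\widehat UT^{-1/2}$ has independent $N(0,1/p)$ entries. Its norm exceeds $1+(\sqrt r+x)/\sqrt p$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). The rows of $ET^{-1/2}$ have covariance $(NB)^{-1}$, and only $r$ of them enter $U_1$. Consequently
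$$\mathbb P\{\lambda-1>x/\sqrt{p\wedge N}\}\le Ce^{-cx^2}\qquad(x>0).$$
For any fixed $C_1$ and all sufficiently large $p\wedge N$, it follows that
$$\mathbb Ee^{C_1\lambda^2}\le C,\qquad\mathbb E\big[(\lambda-1)e^{C_1\lambda^2}\big]\le\frac{C}{\sqrt{p\wedge N}}.\tag{3}$$

Let $Z_i\in\{z_1,\dots,z_L\}$ be the latent point of target record $i$, and let $Z$ be the $N_0\times r$ matrix with rows $Z_i^\top$. The first $r$ coordinates of record $i$ are $\xi_i\sim N(U_1Z_i,I_r)$.

The remaining coordinates form a $(p-r)\times N_0$ matrix $\chi$. Given $Z$, this matrix is independent of the source data, $U_1$ and $\xi=(\xi_i)$. Its rows are independent centered Gaussians with covariance
$$\Sigma_Z=I+Z\Lambda^{-1}Z^\top .$$
Denote its conditional density by $\varphi_Z$. The chain rule for Fisher information gives
$$\mathcal I(\rho)\le N_0\,\mathbb E\mathcal I_1+\mathbb E\mathcal I_2,\tag{4}$$
where $\mathcal I_1$ is the information in one $\xi_i$ given $U_1$, and $\mathcal I_2$ is the information in $\chi$ given $(U_1,\xi)$.

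**Step 2: the first $r$ coordinates.** The matrix $K=U_1T^{-1/2}/\lambda$ is a contraction. Multiplying by $K$ and adding independent $N(0,I-KK^\top)$ noise maps $N(\lambda T^{1/2}z_l,I)$ to $N(U_1z_l,I)$. By data processing, $\mathcal I_1\le\iota(\lambda)$, where
$$\iota(s)=v^\top\Omega(s^2T,\rho)v=\mathbb E_G\frac{\{\sum_lv_lh_s(z_l)\}^2}{\sum_l\rho_lh_s(z_l)},\qquad h_s(z)=e^{sG^\top T^{1/2}z-s^2z^\top Tz/2}.\tag{5}$$
For $s\ge1$, the functions $|h_s|$, $|h_s|^{-1}$ and $|\partial_sh_s|$ are at most $Ce^{Cs|G|+Cs^2}$ on $\mathbb B$. Applying (2) to $h_s$ and $\partial_sh_s$ yields
$$\iota(s)+|\iota'(s)|\le Ct^{2d}e^{Cs^2}.$$
This proves the last assertion of the lemma. Together with (3), it also gives
$$\mathbb E\mathcal I_1\le v^\top\Omega(T,\rho)v+\frac{Ct^{2d}}{\sqrt{p\wedge N}} .\tag{6}$$

**Step 3: the posterior preserves the cancellation.** Given $(U_1,\xi)$, the $Z_i$ are independent, with probabilities
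$$\eta_{il}=\frac{\rho_l\ell_i(z_l)}{\sum_k\rho_k\ell_i(z_k)},\qquad \ell_i(z)=e^{\xi_i^\top U_1z-z^\top U_1^\top U_1z/2}.$$
Let a dot denote differentiation in $u$ at zero. For any function $h$,
$$\sum_l\dot\eta_{il}h(z_l)=\frac{\sum_lv_l\ell_i(z_l)\{h(z_l)-\sum_k\eta_{ik}h(z_k)\}}{\sum_k\rho_k\ell_i(z_k)} .$$
On $\mathbb B$ we have $|U_1z|\le C\lambda$. Thus (2) shows, for $h$ holomorphic near $\mathbb B$, that
$$\Big|\sum_l\dot\eta_{il}h(z_l)\Big|\le M_it^d\sup_{\mathbb B}|h|,\qquad M_i=Ce^{C\lambda|\xi_i|+C\lambda^2}.\tag{7}$$
Since $\mathbb E(M_i^2\mid U_1)\le Ce^{C\lambda^2}$, (3) gives $\mathbb EM_i^2\le C$.

Let $\mathbb E_\eta$ average over the posterior of $Z$, and let $Z^{i\to a}$ be $Z$ with row $i$ replaced by $a^\top$. The conditional density of $\chi$ is $\mathbb E_\eta\varphi_Z$. Its derivative is $\mathbb E_\eta\Phi_Z$, where
$$\Phi_Z=\sum_i\sum_l\dot\eta_{il}\varphi_{Z^{i\to z_l}}.$$
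By Cauchy–Schwarz,
$$\mathcal I_2=\int\frac{(\mathbb E_\eta\Phi_Z)^2}{\mathbb E_\eta\varphi_Z}\le\mathbb E_\eta\int\frac{\Phi_Z^2}{\varphi_Z}=\mathbb E_\eta\sum_{i,j}\sum_{l,k}\dot\eta_{il}\dot\eta_{jk}\{\mathcal K_{ij}(z_l,z_k)-1\},\tag{8}$$
where
$$\mathcal K_{ij}(a,a')=\int\frac{\varphi_{Z^{i\to a}}\,\varphi_{Z^{j\to a'}}}{\varphi_Z}.$$
Subtracting $1$ in (8) is allowed because $\sum_l\dot\eta_{il}=0$.

**Step 4: the remaining coordinates.** We show that $\mathcal K_{ij}$ agrees at the points $(z_l,z_k)$ with a function holomorphic near $\mathbb B\times\mathbb B$. Using the same symbol for this function, we also show that, uniformly in $Z$,
$$\sup_{\mathbb B\times\mathbb B}|\mathcal K_{ij}-1|\le\begin{cases}CN_0/N,&i=j,\\ C/N,&i\ne j.\end{cases}\tag{9}$$

Let $e_i$ be the $i$th coordinate vector of $\mathbb R^{N_0}$, and put $w=a-Z_i$. Then
$$\Sigma_{Z^{i\to a}}-\Sigma_Z=\Theta:=e_i\alpha^\top+\alpha e_i^\top,\qquad\alpha=Z\Lambda^{-1}w+\tfrac12(w^\top\Lambda^{-1}w)e_i .$$
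Define $\Theta'$ and $\alpha'$ in the same way from $(j,a')$. When $a,a'$ are points of the configuration, $\|\Theta\|$ and $\|\Theta'\|$ are at most $C\sqrt{N_0}/P<1$. Gaussian integration, as in the covariance lower bounds of Cai and Zhou (2012), then gives
$$\mathcal K_{ij}(a,a')=\det(I-\Sigma_Z^{-1}\Theta\Sigma_Z^{-1}\Theta')^{-(p-r)/2}.$$
Let $[\cdot,\cdot]$ denote the bilinear form with matrix $\Sigma_Z^{-1}$. Since $\Theta$ and $\Theta'$ have rank at most two, the determinant reduces to a $2\times2$ determinant:
$$\mathcal K_{ij}(a,a')=\{1-2(x+y)+(x-y)^2\}^{-(p-r)/2},\tag{10}$$
$$x=[e_i,e_j][\alpha,\alpha'],\qquad y=[\alpha,e_j][e_i,\alpha'].$$

Both $x$ and $y$ are polynomials in $(a,a')$. We bound them for complex $a,a'\in\mathbb B$. Since $|w|\le C/t$ and $t^{-1}\le\sqrt{N_0}$,
$$|\alpha|\le\frac{C\sqrt{N_0}}{tP},\qquad|\alpha_k|\le\frac{C}{tP}\quad(k\ne i),$$
and likewise for $\alpha'$ with $j$ in place of $i$. As $\|\Sigma_Z^{-1}\|\le1$ and $t^2P=N$, we always have
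$$|x|+|y|\le\frac{CN_0}{NP}.$$

Now let $i\ne j$. Every entry of $I-\Sigma_Z^{-1}=Z(\Lambda+Z^\top Z)^{-1}Z^\top$ is bounded by $C/P$. Using $N_0\le P$, we obtain
$$|[e_i,e_j]|\le\frac CP,\qquad|[\alpha,e_j]|\le|\alpha_j|+\frac{C\sqrt{N_0}}{P}|\alpha|\le\frac C{tP},$$
and the same bound for $[e_i,\alpha']$. Hence $|x|+|y|\le C/(NP)$ when $i\ne j$.

In both cases $|x|+|y|\le C/P$, because $N_0\le N$. For large $P$, the principal branch in (10) is therefore holomorphic near $\mathbb B\times\mathbb B$, and
$$|\log\mathcal K_{ij}|\le Cp(|x|+|y|)\le C.$$
It follows that $|\mathcal K_{ij}-1|\le Cp(|x|+|y|)$, which proves (9).

Apply (7) in each of the two variables in (8). Since $\mathbb EM_iM_j\le C$,
$$\mathbb E\mathcal I_2\le Ct^{2d}\Big(N_0\cdot\frac{N_0}N+N_0^2\cdot\frac1N\Big).$$
Combining this with (4) and (6) proves (1). ∎

**From information to risk.** We use the van Trees inequality (Gill and Levit, 1995). In a smooth scalar model, for a smooth prior that vanishes at the endpoints of its support, the Bayes squared risk is at least the reciprocal of the sum of the prior information and the average Fisher information. Our likelihood is a positive polynomial in $u$, so the inequality applies.

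Suppose that $\rho^\circ+uv$ has positive entries for $|u|\le u_0$, and let $\mathcal I^*$ bound $\mathcal I(\rho^\circ+uv)$ on this interval. The prior density $u_0^{-1}\cos^2\{\pi u/(2u_0)\}$ has information $\pi^2/u_0^2$. An estimator clipped to $[-u_0,u_0]$ has loss at most $4u_0^2$. Therefore, for any set $\mathcal U$ of matrices,
$$\inf_{\widehat u}\ \sup_{|u|\le u_0,\ U\in\mathcal U}\mathbb E(\widehat u-u)^2\ge\frac1{\mathcal I^*+\pi^2/u_0^2}-4u_0^2\,\mathbb P(U\notin\mathcal U).\tag{11}$$

### A.4 Proof of Theorem 1

**Upper bounds.** Fix $l\ne k$. Put $w=\mu_l-\mu_k$, and let $\widehat w$ be the difference of the corresponding training means. Each training fold has at least $N/3$ records.

The variable $w^\top\widehat w$ has mean $(1-\kappa)|w|^2\ge1/2$ and variance at most $C/N$. Also, a sub-Gaussian tail bound over a $1/2$-net of the unit sphere, of size at most $5^p$, gives $|\widehat w|\le C/t$ with probability at least $1-e^{-N}$. So, with probability at least $1-C/N$, all pairs satisfy
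$$|\widehat O^\top w|\ge\frac{w^\top\widehat w}{|\widehat w|}\ge ct .$$

By Proposition 1, Lemma 1 applies with $V=V'=Ct^{-2(L-1)}$. Taking the clipping into account, $\mathbb E(\widehat\theta_j-\theta)^2\le C(1/n+\psi)$ for every coordinate $j$.

The eigenvalue adjustment in $\widehat\Sigma_0$ is the Frobenius projection onto a convex set containing $\Sigma_0$. Hence $\mathbb E\|\widehat\Sigma_0-\Sigma_0\|_F^2\le C/N_0$. Since $\|\widehat\Sigma_0^{-1}\|\le D$ and $|\bar\beta_{\rm mix}|\le D\sqrt q$, the bound for $\widehat\beta$ follows. To estimate $\rho_l$, use the indicator of source $l$ as the outcome. Then $n=N$, which gives the upper bound in (a).

**The submodel.** Let the nonconstant entries of $A$ be independent random signs, independent of everything else. Let $\varepsilon\sim N(0,I_p)$. Put $Y\equiv1$ in source $L$ and $Y\equiv0$ in the other sources. Take $r=1$, $a=1+1/(2L)$ and
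$$z_l=a\Big(l-\frac{L+1}2\Big),\qquad v_l=(-1)^{L-l}\binom{L-1}{l-1},\qquad\mu_l=Uz_l .$$
The vector $v$ has order $L-1$. Condition B holds whenever $U$ lies in
$$\mathcal U=\{U:1\le a|U|\le L/(L-1)\}.$$
Under the Gaussian prior, $\mathbb P(U\notin\mathcal U)\le C/p$.

Let $\rho^\circ$ be uniform and take $\rho=\rho^\circ+uv/(1-\kappa)$. The target law of $W$ is then $\sum_l(\rho^\circ_l+uv_l)Q_l$. Moreover,
$$\rho_L=\frac1L+\frac u{1-\kappa},\qquad\bar\beta_{\rm mix}=\rho_Le_1,\qquad\bar\beta(s_{\max})=(1-s_{\max})\rho_Le_1,$$
where $e_1$ is the first coordinate vector of $\mathbb R^q$. The last identity holds because $\bar\beta_L=e_1$ and the other $\bar\beta_l$ vanish. To obtain all the terms involving $\psi$, it suffices to show that the minimax risk for $u$ is at least $c\psi$.

**Lower bounds.** The source samples can be simulated from $LN$ draws from each $Q_l$. Give these draws to the statistician, and in the rest of this argument replace $N$ by $LN$. This changes $\psi$ by at most a constant factor. Let $C_0$ be a large constant depending on $L$.

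Suppose first that $N_0\psi\le C_0$. Fix a unit vector $U$ and compare $u=0$ with $u=c/\sqrt{N_0}$. Even if the latent target components are revealed, the Kullback–Leibler divergence is at most $Cc^2$. Le Cam's two-point bound gives risk at least $c/N_0\ge c\psi/C_0$.

Suppose next that $N_0\psi>C_0$. If $t^{-2(L-1)}>N_0$, restrict $U$ to the largest number of coordinates for which this inequality fails, and discard the other coordinates, which are pure noise. Such a number exists when $C_0\ge2^{L-1}$. Adding one coordinate multiplies $t^{-2}$ by at most $2$. We may therefore assume that
$$2^{-(L-1)}N_0\psi\le t^{-2(L-1)}\le N_0 ,$$
where $\psi$ keeps its value from before the restriction.

A large $C_0$ now forces both $p$ and $N$ to be large. Lemma 2 gives $\mathcal I^*\le CN_0t^{2(L-1)}$. Choose
$$u_0=c\{N_0t^{2(L-1)}\}^{-1/2}\le c,$$
with $c$ small enough that all weights are positive. The right side of (11) is at least $u_0^2(c'-C/p)$, which is at least $c''\psi$ when $C_0$ is large.

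For the term $1/n$, fix $U$ and $\rho$. Let $Y$ instead be Bernoulli and independent of $X$, with the same mean in all sources. Le Cam's bound for the two means $1/2$ and $1/2+c/\sqrt n$ gives risk at least $c/n$.

**Part (c).** Assumptions 1–3 of Zhan et al. require bounded moments, regression functions and coefficients. They also require that the density ratios and the eigenvalues of $\Sigma_0$ and $\bar\Omega$ be bounded above and away from zero.

In our submodels $\Sigma_0=I$ and $(A,Y)$ is bounded. For $\kappa>0$, the density ratio of $X$ between any two mixtures of the sources lies in $[\kappa/L,L/\kappa]$. This covers the target, each source and the pooled reference population. It also bounds the entries $\bar\Omega_{lk}=\int p_lp_k/p_0$, where $p_l$ is the density of $W$ in population $l$.

It remains to bound the smallest eigenvalue of $\bar\Omega$. For $x\in\mathbb R^L$, apply Proposition 1 with $b=x$, $s=1$ and $O=U/|U|$. Cauchy–Schwarz gives
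$$|x|^4=\Big(\sum_lx_l\mathbb E_lg\Big)^2\le(x^\top\bar\Omega x)\,\mathbb E_0g^2\le C|x|^2\,x^\top\bar\Omega x .$$
Thus $\bar\Omega\succeq I/C$. ∎

### A.5 Proof of Theorem 2

Write $T=T_{p/N}$. Define the symmetric Hermite tensors by
$$e^{x^\top y-|y|^2/2}=\sum_{j\ge0}\frac{\langle H_j(x),y^{\otimes j}\rangle}{j!}.$$
They satisfy $\mathbb EH_j(y+G)=y^{\otimes j}$, and $\mathbb E\langle F,H_j(G)\rangle^2=j!\|F\|_F^2$ for symmetric $F$.

**Lower bound.** We construct a fixed vector $v$ with $b^\top v=1$ such that, whenever $\rho\to\rho^\circ$,
$$N_0\sigma^2\,v^\top\Omega(T,\rho)v\to1 .\tag{12}$$

Suppose that $\gamma<\infty$. Put $\Omega=\Omega(T_\gamma,\rho^\circ)$, $\theta^\circ=b^\top\rho^\circ$ and $V=b^\top\Omega^{-1}b-(\theta^\circ)^2$. The matrix $\Omega$ is positive definite, since distinct Gaussian shifts are linearly independent. It also satisfies $\Omega\rho^\circ=\mathbf 1$. Hence
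$$V=(b-\theta^\circ\mathbf 1)^\top\Omega^{-1}(b-\theta^\circ\mathbf 1)>0.$$
The vector $v=(\Omega^{-1}b-\theta^\circ\rho^\circ)/V$ has order $1$, with $b^\top v=1$ and $v^\top\Omega v=1/V$. Continuity gives (12).

Suppose that $\gamma=\infty$. For $v$ of order $d$, put $M(v)=\sum_lv_l(B^{1/2}z_l)^{\otimes d}$. A tensor $F$ is the leading part of an interpolant exactly when
$$\langle F,M(v)\rangle=b^\top v\quad\text{for all } v\text{ of order } d.$$
The least-norm solution $F_*$ therefore lies in the range of $M$. It is nonzero by minimality of $d$. Choose $v$ of order $d$ with $M(v)=F_*/\|F_*\|_F^2$, so that $b^\top v=1$.

Since $(p/N)T\to B$, the denominator in (5) at $s=1$ tends to $1$, and
$$\Big(\frac pN\Big)^{d/2}\sum_lv_lh_1(z_l)\to\frac{\langle H_d(G),M(v)\rangle}{d!}.$$
By (2), the rescaled integrand in (5) is at most $Ce^{C|G|}$. Dominated convergence gives
$$(p/N)^d\,v^\top\Omega(T,\rho)v\to\frac1{d!\|F_*\|_F^2},$$
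which is (12).

In both cases $\sigma\to0$ ensures that Lemma 2 eventually applies, and its remainder is $o(\sigma^{-2})$. Take $\mu=0$, $Y\equiv b_l$ in source $l$, and $\rho=\rho^\circ+uv$. Then $\theta=b^\top\rho^\circ+u$.

Apply (11) with $u_0=a\sigma$ for a fixed $a>0$ and $\mathcal U=\{\|U^\top U-I\|\le\delta\}$. Since $p\to\infty$, we have $\mathbb P(U\notin\mathcal U)\to0$. Thus
$$\liminf\frac{R(\delta)}{\sigma^2}\ge\frac1{1+\pi^2/a^2}.$$
Letting $a\to\infty$ proves the lower bound.

**Upper bound: a polynomial for the contracted model.** Let $f$ be a polynomial interpolating $b$, and let $S$ be positive definite. Let $h_{f,S}$ be the unique polynomial with
$$\mathbb Eh_{f,S}(S^{1/2}z+G)=f(z)\quad\text{for all }z.$$
Write $\mathcal V(f,S,\rho)$ for its variance under $\sum_l\rho_lN(S^{1/2}z_l,I)$. This is continuous in $(S,\rho)$.

Fix $\epsilon>0$. We claim that there are an interpolant $f$ and a number $\eta\in(0,1)$ such that, eventually,
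$$\sup_{|\rho-\rho^\circ|\le\eta}\mathcal V\big(f,(1-\eta)T,\rho\big)\le(1+\epsilon)N_0\sigma^2 .\tag{13}$$

For $\gamma<\infty$, take the densities $\phi_l$ associated with $T_\gamma$. The function
$$\frac{\sum_l(\Omega^{-1}b)_l\,\phi_l}{\sum_l\rho_l^\circ\phi_l}$$
has mean $b_l$ under $\phi_l$ and variance $V$ under the mixture. Polynomials are dense in $L^2$ of a finite Gaussian mixture. The $L$ component means are continuous functionals on this space, because every $\rho^\circ_l$ is positive. Small errors in these means can be corrected with fixed polynomials, by the construction in A.1.

There is therefore a polynomial $h$ with component means $b_l$ and variance at most $(1+\epsilon/2)V$. Take $f(z)=\mathbb Eh(T_\gamma^{1/2}z+G)$. Continuity gives (13).

For $\gamma=\infty$, take an interpolant $f$ of degree $d$ with leading tensor $F_*$. Then, coefficient by coefficient,
$$(N/p)^{d/2}h_{f,(1-\eta)T}\to(1-\eta)^{-d/2}\langle F_*,H_d\rangle .$$
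The component means tend to zero. Hence, uniformly in $\rho$,
$$(N/p)^d\,\mathcal V\big(f,(1-\eta)T,\rho\big)\to(1-\eta)^{-d}\,d!\,\|F_*\|_F^2.$$
This gives (13) for small $\eta$.

**Upper bound: the estimated projection.** Let $N_1$ be the size of a training fold, let $\bar W_l$ be the training means, and put $\gamma_1=p/N_1$. Since $\sum_lz_l=0$, the columns of
$$\widetilde U=\sum_l\bar W_lz_l^\top B^{-1}=U+\Xi$$
lie in the range of $\widehat O$. The rows of $\Xi$ are independent $N(0,(N_1B)^{-1})$. Therefore
$$\mathbb E\|U^\top\Xi\|_F^2\le\frac CN,\qquad\mathbb E\|\Xi^\top\Xi-\gamma_1B^{-1}\|_F^2\le\frac{Cp}{N^2}\le\frac{C(1+\gamma_1)^2}{N}.$$
By Chebyshev's inequality, outside an event of probability $C/(\delta^2N)$,
$$\|U^\top\widetilde U-I\|\le2\delta,\qquad\widetilde U^\top\widetilde U\preceq(1+C\delta)T_{\gamma_1}^{-1}.$$
The matrix $T_{\gamma_1}$ has bounded condition number, and $T_{\gamma_1}\succeq(N_1/N)T$. For sufficiently small $\delta,\tau$ and large $N$, it follows that
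$$S:=U^\top\widehat O\widehat O^\top U\succeq U^\top\widetilde U(\widetilde U^\top\widetilde U)^{-1}\widetilde U^\top U\succeq(1-C\delta-2\tau)T\succeq T',$$
where $T'=(1-\eta)T$.

On this event put $K=T'^{1/2}S^{-1}U^\top\widehat O$. Then $KK^\top\preceq I$ and $K\widehat O^\top U=T'^{1/2}$. With $G'\sim N(0,I-KK^\top)$, define
$$g^*(\xi)=\mathbb E_{G'}\,h_{f,T'}\{K(\xi-\widehat O^\top\mu)+G'\}.$$
In source $l$, the argument of $h_{f,T'}$ has law $N(T'^{1/2}z_l,I)$. Thus $g^*$ is a polynomial of degree at most $\deg f$ with $\mathbb E_lg^*=b_l$. For $\delta\le\eta$, Jensen's inequality and (13) give
$${\rm Var}_0(g^*)\le(1+\epsilon)N_0\sigma^2.$$

Fix $m\ge\deg f$. In each source, $\xi$ is Gaussian with identity covariance and a mean at bounded distance from $\mathbb E_0\xi$. Equivalence of norms on polynomials modulo constants therefore gives
$$\|g^*\|^2\le C_m\sum_l\rho_l{\rm Var}_l(g^*)\le C_m{\rm Var}_0(g^*).$$

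Now apply Lemma 1. We have $\omega\to0$, and $1/n$, $1/N_0^2$ and $1/N$ are all $o(\sigma^2)$. The maximal risk of PPB, divided by $\sigma^2$, thus has limit superior at most $(1+\epsilon)(1+C_m\tau)$. Choosing $\epsilon$ small, then $m$ large, then $\tau$ and $\delta$ small completes the proof. ∎
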